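# The Complete Pre-order Polytope: Lower Bounds for Semi-fence and Polygon Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gurgel and Wakabayashi showed that the triangle-, pentagon-, heptagon- and semi-$k$-fence inequalities define facets of the complete pre-order polytope $\mathcal P^n$. We study how cheaply these classes can be used. A linear system, possibly with auxiliary variables, *enforces* a class if its projection contains $\mathcal P^n$ and satisfies every inequality of the class. Its *size* is its number of inequalities. We prove that the least size is $\Theta(n^{k+1})$ for the semi-$k$-fences, for each fixed $k\ge3$, and $\Theta(n^5)$ for the pentagons. The pentagon and the heptagon belong to a family of odd polygon inequalities. We enforce the whole family with size $O(n^7)$ and show that $\Omega(n^6)$ is necessary. These bounds are unconditional. Exact separation of the polygon inequalities, in contrast, is $\mathcal{NP}$-complete, even for points satisfying the triangle- and total-inequalities. Under the minimum-weight clique hypothesis, the exponents 5 and 7 of exhaustive search for violated pentagons and heptagons cannot be lowered.

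**Keywords:** Complete pre-order, weak order polytope, extended formulation, lower bound, separation problem.

## 1. Introduction and basic notation

A *complete pre-order*, here simply an *order*, is a total and transitive relation $\preceq$ on a set $V_n$ of $n$ nodes. Its incidence vector has $x_{uv}=1$ if $u\preceq v$ and $x_{uv}=0$ otherwise, for $u\ne v$. The convex hull of these vectors is the full-dimensional polytope $\mathcal P^n$. Its basic relaxation $Q^n$ is given by $0\le x\le1$, the total-inequalities $x_{uv}+x_{vu}\ge1$ and the triangle-inequalities $x_{uv}+x_{vw}-x_{uw}\le1$.

Gurgel and Wakabayashi [1996] found the semi-$k$-fence, pentagon and heptagon facets of $\mathcal P^n$. They proved that separating the first class is $\mathcal{NP}$-complete, and separated the other two by inspecting all sets of 5 or 7 nodes. Doignon and Fiorini [2002] placed the pentagon and the heptagon in infinite families, starting from facets of the clique partitioning polytope. Further facets are due to Fiorini and Fishburn [2004] and to Escobedo and Yasmin [2020].

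Hardness of separation does not exclude a small linear program that implies all the inequalities concerned. Say that a linear system in $x$ and auxiliary variables *enforces* a class $\mathcal F$ if its projection on $x$ contains $\mathcal P^n$ and satisfies every inequality in $\mathcal F$. Let $\rho_n(\mathcal F)$ be the least number of inequalities in such a system. Equations are free, and no symmetry is assumed. We prove the following.

| Class | Number of members | $\rho_n$ |
|---|---|---|
| triangles | $\Theta(n^3)$ | $\Theta(n^3)$ |
| pentagons | $\Theta(n^5)$ | $\Theta(n^5)$ |
| semi-$k$-fences, $k\ge3$ fixed | $\Theta(n^{2k})$ | $\Theta(n^{k+1})$ |
| polygons of all odd lengths | $n^{\Theta(n)}$ | $\Omega(n^6)$ and $O(n^7)$ |

We know of no earlier determination of these exponents, and of no earlier result on the separation of polygons of unbounded length. We do not close the gap in the last row.

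Section 2 reduces the order of growth of $\rho_n$, for copies of one inequality, to a finite question. Section 3 treats the classes in the table, and Section 4 treats exact separation.

Two nodes are *tied*, written $u\sim v$, if $u\preceq v\preceq u$. We write $u\prec v$ if $v\preceq u$ fails. Put

$$y_{uv}=x_{uv}+x_{vu}-1,\qquad z_{uv}=x_{uv}-x_{vu},\qquad z_{uu}=0 .$$

On an order, $y_{uv}$ is the indicator of $u\sim v$, and $z_{uv}$ is $1$, $0$ or $-1$ according as $u\prec v$, $u\sim v$ or $v\prec u$. Real *heights* $h_u$ induce the order in which $u\preceq v$ means $h_u\le h_v$.

The *slack* of $c^Tx\le c_0$ is $c_0-c^Tx$, regarded as a function on orders. A *root* is an order with slack zero. A function *depends on* $J\subseteq V_n$ if it is determined by the restriction of the order to $J$. We write $[q]=\{1,\dots,q\}$.

## 2. Relaxations of $\mathcal P^n$ and a lifting theorem

Our lower bounds start from the factorization argument of Yannakakis [1991], in the form used for relaxations by Braun, Fiorini, Pokutta and Steurer [2015].

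**Lemma 1.** If a system of size $\rho$ enforces $\mathcal F$, there are nonnegative functions $p_0,\dots,p_\rho$ on orders such that the slack of every member of $\mathcal F$ is a nonnegative combination of them.

**Proof.** For each order fix a solution that projects to its incidence vector. Let $p_l$ be the slack of the $l$-th inequality of the system at that solution, and let $p_0=1$. Now apply Farkas' lemma. ∎

**Definition 2.** The *degree* of a nonnegative function on orders is the least $d$ for which it is a sum of nonnegative functions, each depending on at most $d$ nodes. The degree of a valid inequality is that of its slack.

For $d\ge2$, let $S_d$ be the following system, of the kind introduced by Sherali and Adams [1990]. For each $J\subseteq V_n$ with $|J|\le d$ it has a probability distribution $\mu_J$ on the orders of $J$. For $I\subseteq J$, the marginal of $\mu_J$ on $I$ must be $\mu_I$. Finally, $x_{uv}=\mu_{\{u,v\}}(u\preceq v)$. For fixed $d$, the system has $O(n^d)$ variables, equations and inequalities, and its projection contains $\mathcal P^n$.

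**Lemma 3.** The system $S_d$ enforces all valid inequalities of degree at most $d$.

**Proof.** Given an order $W$, let $W^I$ agree with $W$ on $I$ and put the other nodes below $I$, in a fixed strict order. For a function $f$ set

$$f_J(W)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}f(W^I).$$

Then $f=\sum_Jf_J$, and $f_J$ depends on $J$. If $f$ depends on $K$, then $f(W^I)=f(W^{I\cap K})$, so $f_J=0$ unless $J\subseteq K$.

For a solution $(x,\mu)$ of $S_d$, define the linear functional $L(f)=\sum_{|J|\le d}\mathbb E_{\mu_J}f_J$. By the above, $L(f)=\mathbb E_{\mu_K}f$ whenever $f$ depends on $K$ and $|K|\le d$. Hence $L$ maps the slack of $c^Tx\le c_0$ to the number $c_0-c^Tx$. This number is nonnegative if the degree is at most $d$. ∎

A *copy* of an inequality on $r$ nodes is obtained by placing these nodes anywhere in $V_n$ and giving all other arcs coefficient zero. Copies of facets are facets. Gurgel and Wakabayashi [1996] proved this for facets with a linear order among their roots, and Fiorini and Fishburn [2004] proved it in general. The next theorem gives the cost of enforcing all copies.

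Its proof follows the method of Chan, Lee, Raghavendra and Steurer [2016]; see also Lee, Raghavendra and Steurer [2015] and Kothari, Meka and Raghavendra [2017]. We need a version for orders with no loss in the exponent. Weighted Fourier estimates of a related kind are used for spanning trees by Pelleriti and Pokutta [2026].

**Theorem 4.** Fix an inequality $c^Tx\le c_0$, $c\neq0$, that is valid for $\mathcal P^r$ and has degree $d$. The class $\mathcal F$ of its copies satisfies $\rho_n(\mathcal F)=\Theta(n^d)$.

**Proof.** The slack $\sigma$ is not constant, so $d\ge2$, and Lemma 3 gives the upper bound. Put $K=\max\sigma$. For $h\in[q]^r$, let $f(h)$ be the slack of the order induced by $h$. All implied constants below depend only on the inequality.

(a) *For some $q=2^b$, the function $f$ is not a sum of nonnegative functions of $d-1$ coordinates.*

Suppose that $f=\sum_{|J|=d-1}g_J$ with $0\le g_J\le K$ for every such $q$, and fix $\varepsilon>0$. For each $J$ and each order $\omega$ of $J$ with $t$ classes of ties, colour every $t$-subset of $[q]$ by $\lfloor g_J(h)/\varepsilon\rfloor$. Here $h$ is the unique map from $J$ onto that subset which induces $\omega$.

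For large $q$, Ramsey's theorem gives an $r$-subset of $[q]$ on which all these colourings are constant. Every order of the $r$ nodes is induced by heights in this subset. Thus $\sigma$ is within $2^r\varepsilon$ of a function of degree at most $d-1$. Such functions form a finitely generated, hence closed, cone. Letting $\varepsilon\to0$ gives a contradiction.

By (a) and a separating hyperplane, there is a function $D$ on $[q]^r$ with $\mathbb E[Df]=-1$ whose conditional expectation, given any $d-1$ coordinates, is nonnegative. Expectations in this proof are uniform.

Choose disjoint sets $U_1,\dots,U_r$ of $N=\lfloor n/r\rfloor$ nodes. For $v\in U_1\times\dots\times U_r$ and $h\in[q]^{V_n}$, let $h_v$ be the vector of heights of $v$. Given $\varphi:[q]^{V_n}\to[0,1/\pi]$ with $\mathbb E\varphi=1$, call $v$ *bad for* $\varphi$ if $\mathbb E[\varphi(h)D(h_v)]<-1/(2K)$.

(b) *The fraction of bad $v$ is $O(t^{rbd}/N^d)$, where $t=2+\ln(1/\pi)$.*

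Identify $[q]$ with $\{-1,1\}^b$, and let $P$ be the part of degree at most $rb$ of the Fourier expansion of $\varphi$. The hypercontractive inequality says that $\|P\|_t\le(t-1)^{\deg P/2}\|P\|_2$ for $t\ge2$ (O'Donnell [2014], Theorem 9.21). With Hölder's inequality it gives

$$\|P\|_2^2=\mathbb E[\varphi P]\le\pi^{-1/t}\|P\|_t\le e\,t^{rb/2}\|P\|_2 .$$

Put $\delta=1/(2K\sum_\alpha|\widehat D(\alpha)|)$. By Parseval's identity, $O(t^{rb})$ coefficients of $P$ exceed $\delta$ in absolute value. The set $J$ of nodes occurring in their characters therefore has size $O(t^{rb})$.

Suppose $v$ has at most $d-1$ nodes in $J$. The Fourier terms of $D(h_v)$ that involve only nodes of $J$ add up to a nonnegative conditional expectation. The other terms contribute at least $-1/(2K)$ to $\mathbb E[\varphi(h)D(h_v)]$. So $v$ is not bad. The remaining $v$ form a fraction at most $\binom rd(|J|/N)^d$, which proves (b).

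(c) *Every system enforcing $\mathcal F$ has size $\rho=\Omega(N^d)$.*

By Lemma 1, $f(h_v)=\sum_l\lambda_{vl}\,p_l(h)$ with $\lambda_{vl}\geq 0$. Discard the $p_l$ that vanish on $[q]^{V_n}$, and scale the others to have maximum 1 there. With $\pi_l=\mathbb Ep_l$, we have $\lambda_{vl}\le K$ and $\sum_l\lambda_{vl}\pi_l\le K$. Multiplying by $-D(h_v)$ and taking expectations gives

$$1\le\frac12+K\|D\|_\infty\sum_{l:\ v\text{ bad for }p_l/\pi_l}\pi_l .$$

Average over $v$ and use (b). Since $\pi(2+\ln(1/\pi))^{rbd}$ is bounded on $(0,1]$, each $l$ contributes $O(N^{-d})$. Hence $\rho+1=\Omega(N^d)$. ∎

## 3. Enforcing facets of $\mathcal P^n$

The system $S_2$ allows a directed 3-cycle. So the triangle-inequality has degree 3, and $\rho_n=\Theta(n^3)$ for its copies.

### 3.1 Semi-$k$-fence inequalities

Let $a_1,\dots,a_k$ be the superior nodes and $b_1,\dots,b_k$ the inferior nodes of a semi-$k$-fence with pivot $(a_k,b_k)$. Its inequality is

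$$x_{a_kb_k}+\sum_{j\ne l}x_{b_la_j}-\sum_{j<k}x_{b_ja_j}\le k^2-2k+2 .$$

In terms of $\bar x_{uv}=1-x_{vu}$, the indicator of $u\prec v$, it reads

$$x_{a_kb_k}+\sum_{j<k}\bar x_{a_jb_j}-\sum_{j\ne l}\bar x_{a_jb_l}\le1 .\tag{1}$$

For this class a direct count gives bounds that hold even when $k$ grows with $n$. Unique intersections were used in this way by Fiorini, Massar, Pokutta, Tiwary and de Wolf [2015]. The induction below is modelled on that of Kaibel and Weltge [2015].

**Lemma 5.** Let $U_1,\dots,U_d$ be disjoint sets of size $N$. Let $\mathcal A$ be a family of transversals of these sets, and $\mathcal B$ a family of subsets of their union. If $|\tau\cap\xi|\ne1$ for all $\tau\in\mathcal A$ and $\xi\in\mathcal B$, then $\mathcal A\times\mathcal B$ contains at most $2^{Nd}$ disjoint pairs.

**Proof.** The case $d=0$ is trivial. For $\eta\subseteq U_d$ define the following families on $U_1,\dots,U_{d-1}$:

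$$\mathcal A_\eta=\{\tau':\tau'\cup\{u\}\in\mathcal A\text{ for some }u\in U_d\setminus\eta\},$$
$$\mathcal B_\eta=\{\xi':\xi'\cup\zeta\in\mathcal B\text{ for some }\zeta\subseteq\eta\}.$$

They satisfy the hypothesis, so by induction their product has at most $2^{N(d-1)}$ disjoint pairs.

Fix a disjoint pair $(\tau',\xi')$. Put $I=\{u\in U_d:\tau'\cup\{u\}\in\mathcal A\}$ and $\Xi=\{\zeta\subseteq U_d:\xi'\cup\zeta\in\mathcal B\}$. The pair has $|I||\Xi|$ extensions in $\mathcal A\times\mathcal B$. By hypothesis every $\zeta\in\Xi$ misses $I$. So the map $(u,\zeta)\mapsto\eta=\zeta\cup(I\setminus\{u\})$ is injective on $I\times\Xi$. For each such $\eta$ we have $(\tau',\xi')\in\mathcal A_\eta\times\mathcal B_\eta$. Summing over the $2^N$ sets $\eta$ gives the bound. ∎

**Theorem 6.** For $k\ge3$ and $n\ge2k$, the class $\mathcal F$ of semi-$k$-fence inequalities satisfies

$$\left(\frac12\left\lfloor\frac n{2k}\right\rfloor\right)^{k+1}-1\ \le\ \rho_n(\mathcal F)\ \le\ 2k(k+1)\binom n{k+1}.$$

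**Proof.** *Upper bound.* For each $k$-set $B$ and $b\in B$ take a variable $\lambda_{B,b}$. For each $a\notin B$ impose

$$\bar x_{ab}-\sum_{b'\in B\setminus\{b\}}\bar x_{ab'}\le\lambda_{B,b},\qquad x_{ab}-\sum_{b'\in B\setminus\{b\}}\bar x_{ab'}\le1-\sum_{b'\in B\setminus\{b\}}\lambda_{B,b'} .$$

Given an order, let $\lambda_{B,b}$ indicate that $b$ is the unique maximum of $B$. If it is not, then $a\prec b$ implies $a\prec b'$ for some $b'\ne b$, so the first inequality holds. If some $b'\ne b$ is the unique maximum, then $a\preceq b$ implies $a\prec b'$, so the second holds.

Now take $B=\{b_1,\dots,b_k\}$. Adding the first inequality for $(a_j,b_j)$, $j<k$, and the second for $(a_k,b_k)$ gives (1). The size is $2k(n-k)\binom nk$, as claimed.

*Lower bound.* Put $N=\lfloor n/(2k)\rfloor$. For $j<k$, let $U_j$ consist of $N$ candidate pairs $(a_j,b_j)$. Let $U_k$ and $U_{k+1}$ consist of $N$ candidates for $a_k$ and for $b_k$, respectively. All $2kN$ nodes are distinct, so each transversal $\tau$ specifies an inequality (1).

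A subset $\xi$ of $U_1\cup\dots\cup U_{k+1}$ specifies an order. Superior candidates have height 3 and all other nodes height 0, with these exceptions:

- a pair $(a,b)\in\xi$ has heights $(1,2)$;
- a node of $\xi\cap U_k$ has height 0;
- a node of $\xi\cap U_{k+1}$ has height 3.

If $\tau\cap\xi=\emptyset$, all terms on the left of (1) vanish and the slack is 1. If $|\tau\cap\xi|=1$, exactly one positive term equals 1 and all other terms vanish, so the slack is 0.

In the representation of Lemma 1, the pairs $(\tau,\xi)$ at which the $l$-th term is positive form a product $\mathcal A\times\mathcal B$ as in Lemma 5. These $\rho+1$ products cover all $(N2^{N-1})^{k+1}$ disjoint pairs. Therefore $\rho+1\ge(N/2)^{k+1}$. ∎

### 3.2 Pentagon-, heptagon- and polygon inequalities

**Definition 7.** Let $C=\langle0,1,\dots,2m\rangle$ be a directed cycle on $k=2m+1\ge5$ distinct nodes, named by their positions modulo $k$. Let $CO$ be its set of 2-chords $(i-1,i+1)$. Write $i\to j$ if the residue of $j-i$ in $\{1,\dots,k-1\}$ is odd. Put

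$$s=m-y(C)+y(CO),\qquad Z=\sum_{i\to j}z_{ij}=\sum_{i<j}(-1)^{j-i+1}z_{ij}.$$

The *polygon inequality*, or *$k$-gon inequality*, of $C$ is $Z\le ms$.

Let a bar denote reversal of arcs, and let $D=\{(i,i+3)\}$. For $k=5$ and $k=7$ the definition gives

$$3x(C)-3x(CO)+x(\overline C)-x(\overline{CO})\le4,$$
$$4x(C)-4x(CO)+2x(\overline C)-2x(\overline{CO})+x(D)-x(\overline D)\le9 .$$

These are the pentagon- and heptagon-inequalities. The inequality $s\ge0$ is the 2-chorded cycle inequality of Grötschel and Wakabayashi [1990]. We understand Definition 7 to be the family that Doignon and Fiorini [2002] derived from it, and we do not claim the family as new. Everything we use about it, including validity, is proved below.

The 2-chorded cycle inequalities belong to a polynomially separable class (see Müller and Schulz [2002]). Their supports have bounded treewidth. A polygon inequality involves every pair of its nodes, so it needs a different argument.

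We record two elementary facts.

**(F1)** If two consecutive nodes of $C$ are tied, the terms of $Z$ that contain them cancel. Let $M_i$ be the perfect matching of the path $C-i$. An order whose classes of ties are $\{i\}$ and the edges of $M_i$ thus has $Z=s=0$, and is a root.

**(F2)** Put $g_j=1-y_{j-1,j}-y_{j,j+1}+y_{j-1,j+1}$. Then $g_j=0$ if $j$ is tied to a neighbour, and $g_j\ge1$ otherwise. Moreover, $2s+1=\sum_jg_j+y(CO)$.

The next lemma is the usual elimination argument for bounded treewidth.

**Lemma 8.** Let $a,b,u_1,\dots,u_t$ be distinct nodes. Let $F\ge0$ be a sum of functions, each depending on $a$, $b$ and at most three consecutive $u_i$. Then $F$ has degree at most 5.

**Proof.** Assume $t>3$, and let $F_1$ be the sum of the terms involving $u_1$. Given the order of $a,b,u_2,u_3$, let $G$ be the minimum of $F_1$ over the positions of $u_1$. Then $F_1-G$ is nonnegative and depends on five nodes. Any position of $u_1$ relative to those four nodes can be realized without changing the order of the nodes other than $u_1$. Hence $F-F_1+G\ge0$. This function has the same form as $F$, without $u_1$, and induction applies. ∎

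For a path $P=\langle0,\dots,2r\rangle$ define

$$s(P)=r-\sum_{j=0}^{2r-1}y_{j,j+1}+\sum_{j=1}^{2r-1}y_{j-1,j+1},\qquad Z(P)=\sum_{i<j}(-1)^{j-i+1}z_{ij}.$$

Note that $s(P)$ is the sum of the $g_j$ with $j$ odd and the $y_{j-1,j+1}$ with $j$ even, $0<j<2r$. So it is nonnegative and has degree at most 3.

**Lemma 9.** The inequality $Z(P)\le r\,s(P)$ is valid and has degree at most 5.

**Proof.** Let $P_p=\langle0,\dots,2p\rangle$. For $1\le p\le r$ put $Y_p=Z(P_p)-Z(P_{p-1})$, $a=2p-1$ and $b=2p$. We claim that

$$|Y_p|\le2s(P_p)-g_a .\tag{2}$$

*Case 1: $a\sim b$.* Then $Y_p=g_a=0$, and (2) holds.

*Case 2: $a\not\sim b$.* Put $\psi(i)=z_{ia}+z_{ab}+z_{bi}$. Then $|\psi(i)|\le1$ and $\psi(a)=0$, and

$$Y_p=z_{ab}+\sum_{i=0}^{a-1}(-1)^i(z_{ia}-z_{ib})=\sum_{i=0}^{a}(-1)^i\psi(i).$$

Split $0,\dots,a$ into maximal runs of consecutive tied nodes. Let $\nu$ be the number of runs with at least two nodes. In each of them two terms of the last sum cancel. If $\{a\}$ is a run, its term is zero. Thus

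$$|Y_p|\le2p-2\nu-(1-y_{a-1,a}).$$

A run with $\ell\ge2$ nodes contains $\ell-1$ tied edges and $\ell-2$ tied 2-chords. Hence $s(P_p)\ge p-\nu+y_{a-1,b}$. Since $g_a=1-y_{a-1,a}+y_{a-1,b}$, we obtain (2).

Now let $P'_p=\langle2p-2,\dots,2r\rangle$ and $Y'_p=Z(P'_p)-Z(P'_{p+1})$. Applying (2) to $P$ and to its reverse gives

$$Y_p\le2s(P_p)-g_{2p-1},\qquad Y'_p\le2s(P'_p)-g_{2p-1}.$$

Both have degree at most 5, by Lemma 8. We have $s(P_p)+s(P'_p)=s(P)+g_{2p-1}$ and $\sum_pY_p=\sum_pY'_p=Z(P)$. So the sum of these $2r$ inequalities is $2Z(P)\le2r\,s(P)$. ∎

**Theorem 10.** Every polygon inequality is valid for $\mathcal P^n$ and has degree at most 7.

**Proof.** Let $P=\langle0,\dots,2m\rangle$ and $P^\circ=\langle1,\dots,2m-1\rangle$. If $2m\not\sim0$, then $Z=Z(P)$ and $s=s(P)+y_{2m-1,0}+y_{2m,1}$.

If $2m\sim0$, then $Z=Z(P^\circ)$ by (F1). In this case $y_{2m,1}=y_{0,1}$ and $y_{2m-1,0}=y_{2m-1,2m}$, so $s=s(P^\circ)+y_{0,2}+y_{2m-2,2m}$. Therefore

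$$\begin{aligned}ms-Z={}&(1-y_{2m,0})\big[\,m\,s(P)-Z(P)+m(y_{2m-1,0}+y_{2m,1})\,\big]\\&+y_{2m,0}\big[\,(m-1)s(P^\circ)-Z(P^\circ)+s(P^\circ)+m(y_{0,2}+y_{2m-2,2m})\,\big].\end{aligned}$$

By Lemma 9 both brackets are nonnegative and have degree at most 5. Each factor in front is nonnegative and depends on two nodes. ∎

We turn to lower bounds on the degree.

**Theorem 11.** (i) Every polygon inequality has degree at least 5.

(ii) The 15-gon inequality has degree at least 6.

**Proof.** (i) We construct a solution of $S_4$ on the nodes of $C$. A set $J$ of at most four nodes splits into maximal paths of $C$. In each path, independently and with equal probabilities, tie the ends of the odd-numbered edges or those of the even-numbered edges. Then arrange the classes in a uniformly random strict order. This defines $\mu_J$.

Deleting a node from a path with at most four nodes leaves at most one piece with an edge. So the marginals are consistent. The resulting point has $z=0$, $y=1/2$ on $C$ and $y=0$ on $CO$. Thus $Z=0$ and $s=-1/2$. The inequality is violated, and Lemma 3 gives (i).

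(ii) Suppose that $\sigma=7s-Z$ has degree at most 5. Call an *event* the set of all orders with a prescribed restriction to a set $J$ of at most five nodes. Then $\sigma$ is a nonnegative combination of indicators of events that contain no root. We construct a linear functional $L$ that is nonnegative on these indicators and has $L(\sigma)=-1$.

A *frame* is a triple $a,b,c$ of nodes that cuts $C$ into three paths, its *sides*, whose lengths are odd and at least 3. It defines a random order as follows. The *corners* $a,b,c$ are singleton classes. The inner nodes of each side are tied in consecutive pairs. The classes receive independent uniform heights in $[0,1)$. Write $\mathbb E_{a,b,c}$ for the expectation, listing the corners in the direction of $C$.

Almost surely $s=1$ and, by (F1), $Z=z_{ab}+z_{bc}+z_{ca}$. On the two sides at a corner $i$, the tied edges are those in $M_i$. On the opposite side they are those not in $M_i$.

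Put $\kappa_{ij}=4$ if $h_j-h_i\in(0,1/5)$ modulo 1, and $\kappa_{ij}=-1$ otherwise. This function has mean zero in either height when the other is fixed. Let $T$ be the set of the 45 pairs $(i,j)$ with $j-i\in\{5,7,9\}$ modulo 15. Define

$$L(F)=\sum_{a=0}^4\mathbb E_{a,a+5,a+10}[F]+\sum_{(u,v)\in T}\mathbb E_{u,v,v+3}[\kappa_{uv}F]+\sum_{(u,v)\in T}\mathbb E_{u,u+3,u+12}[\kappa_{uv}\kappa_{v+1,u}F].$$

All triples appearing here are frames.

(a) *$L(\sigma)=-1$.*

In every frame $\mathbb EZ=0$, so the first sum is 35. In a term of the second sum, condition on $t=h_v-h_u$ modulo 1. Then $Z=1$ with probability $1-t$, and $Z=-1$ otherwise. So the term equals $-5\int_0^{1/5}(1-2t)\,dt=-4/5$, and the second sum is $-36$. In the third sum, $v$ and $v+1$ lie in different classes and neither is a corner. Integrating over $h_v$ shows that each term is zero.

(b) *The form of an event without roots.*

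Let $E$ be such an event, with node set $J$. We may assume that it has positive probability in some frame, since otherwise $L(\mathbf 1_E)=0$.

Suppose a side of that frame contains no edge with both ends in $J$, and let $i$ be the opposite corner. The ties within $J$ then agree with $M_i$. By (F1), $E$ contains a root, a contradiction.

So $J$ contains an edge of each side. As $|J|\le5$, two of these edges meet at a corner $i$. Since sides have length at least 3, we get

$$J=\{i-1,i,i+1\}\cup f,$$

where $f$ is an edge of the side opposite to $i$. The event prescribes that $i$ is tied to neither neighbour, and that $f$ is tied exactly when $f\notin M_i$. Hence *every* frame in which $E$ has positive probability has $i$ as a corner and $f$ on the opposite side.

(c) *$L(\mathbf 1_E)\ge0$.*

A term $(u,v)$ of the second sum vanishes unless $u,v\in J$. A corner other than $i$ can belong to $J$ only as an end of $f$, and $f$ contains at most one corner. So either $u=i$ and $f=\{v,v+1\}$, or $v=i$ and $f=\{u-1,u\}$. In both cases $f=\{j,j+1\}$ with $(i,j)\in T$. The weights are $\kappa_{ij}$ and $\kappa_{j+1,i}$, respectively.

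A term $(u,v)$ of the third sum vanishes unless $J$ meets the classes of both $v$ and $v+1$. These lie inside the side of length 9. If $i$ is an end of that side, $J$ meets only one class inside it. So $i=u$ and $f=\{v,v+1\}$.

Thus only the first sum contributes, and $L(\mathbf 1_E)\geq 0$, unless $f=\{j,j+1\}$ with $(i,j)\in T$. In that case the contributions come from one term of the first sum, two of the second and one of the third. In all four frames the five nodes of $J$ have independent uniform heights. Therefore

$$L(\mathbf 1_E)=\mathbb E\big[(1+\kappa_{ij})(1+\kappa_{j+1,i})\mathbf 1_E\big]\ge0 .$$

It follows that $L(\sigma)\ge0$, contradicting (a). ∎

**Corollary 12.** For the pentagon-inequalities, $\rho_n=\Theta(n^5)$. For the class of all polygon inequalities, $\rho_n=\Omega(n^6)$ and $\rho_n=O(n^7)$.

**Proof.** The pentagon has five nodes, so its degree is exactly 5 by Theorem 11(i). Apply Theorem 4 to it and to the 15-gon. By Theorem 10 and Lemma 3, $S_7$ enforces the polygon inequalities of all lengths. ∎

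## 4. Complexity of the separation problem for the polygon inequalities

By solving $S_7$ one can, in polynomial time, either certify that a point satisfies all polygon inequalities or find a valid inequality that it violates. The inequality found need not be a polygon inequality. We now consider the exact problem, which we call POLYGON.

**Instance:** A rational point $x\in Q^n$.

**Question:** Does $x$ violate a polygon inequality?

We compare it with the following problem, called TRANSVERSAL.

**Instance:** Disjoint nonempty sets $U_0,\dots,U_{k-1}$ with union $V_n$, where $k=2m+1\ge5$, and integer weights $w_{uv}=w_{vu}$ for nodes in different sets.

**Question:** Are there $u_i\in U_i$ with $\sum_{i<j}w_{u_iu_j}>0$?

**Lemma 13.** From an instance of TRANSVERSAL one can compute in polynomial time a point $x\in Q^n$ with the following property. The polygon inequalities violated by $x$ are exactly those of the cycles $\langle u_0,\dots,u_{k-1}\rangle$ with $u_i\in U_i$ and $\sum_{i<j}w_{u_iu_j}>0$. For fixed $k$, the computation takes $O(n^2)$ arithmetic operations.

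**Proof.** For each $i$ modulo $k$, choose an order $W_i$ whose classes are the single nodes of $U_i$ and the sets $U_{i+2t-1}\cup U_{i+2t}$, $1\le t\le m$. Let $\overline W_i$ be its reverse. Let $W^*$ be the order with classes

$$U_{2m}\prec U_{2m-2}\prec\dots\prec U_0\prec U_{2m-1}\prec U_{2m-3}\prec\dots\prec U_1 .$$

Let $x^0$ be the average of these $2k+1$ incidence vectors. A valid inequality with integer coefficients either has all these orders as roots, or has slack at least $1/(2k+1)$ at $x^0$.

(a) *No triangle-inequality and no inequality $x_{uv}\le1$ is tight at $x^0$.*

Let $v\in U_i$, so that $v$ is tied to no other node in $W_i$. Then $x_{uv}=0$ in $W_i$ or in $\overline W_i$. The slacks of $x_{uv}+x_{vw}-x_{uw}\le1$ at these two orders add up to $1-y_{uv}-y_{vw}+y_{uw}\ge1$.

(b) *The polygons tight at $x^0$ are exactly the cycles $\langle u_0,\dots,u_{k-1}\rangle$ with $u_i\in U_i$.*

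For such a cycle, $W_i$ and $\overline W_i$ are roots by (F1). In $W^*$ we have $s=m$. The $m^2$ pairs of indices of equal parity each contribute 1 to $Z$, and the other pairs cancel under $i\mapsto2m-i$. So $W^*$ is a root too. The reversed cycle has $Z=-m^2$ at $W^*$ and is not tight.

Conversely, let $C$ be a tight polygon of any length. Reversing an order changes the sign of $Z$ and preserves $s$. So $s=0$ at every $W_i$. By (F2), at most one node of $C$ is tied to neither of its neighbours in $W_i$. In particular, $C$ has at most one node in each $U_i$.

Let $u,u',u''$ be consecutive on $C$, with $u\in U_i$. In $W_i$ the node $u$ is the exceptional one, so $u'\sim u''$. Thus $u'$ and $u''$ lie in cyclically consecutive sets $U_j$. This holds for every edge of $C$, so $C$ runs once through all the sets in cyclic order. This proves (b).

Put $\varepsilon=1/\big((2k+1)(1+\sum|w_{uv}|)\big)$. For $u\in U_i$ and $v\in U_j$ with $i\to j$, set

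$$x_{uv}=x^0_{uv}+\varepsilon w_{uv}/2,\qquad x_{vu}=x^0_{vu}-\varepsilon w_{uv}/2 ,$$

and keep the other coordinates of $x^0$. This leaves $y$ unchanged and adds $\varepsilon w_{uv}$ to $z_{uv}$. So the total-inequalities still hold.

The slacks of the inequalities in (a), and of all polygon inequalities, change by less than $1/(2k+1)$. Nonnegativity follows from the total-inequalities and $x\le1$. Hence $x\in Q^n$, and only the cycles in (b) can be violated. The slack of such a cycle at $x$ is $-\varepsilon\sum_{i<j}w_{u_iu_j}$. ∎

The *minimum-weight clique hypothesis* concerns $n$-node graphs with integer edge weights. It states that for all $k\ge3$ and $\delta>0$ there is $c$ such that a $k$-clique of minimum weight cannot be found in time $O(n^{k-\delta})$ when the weights lie in $[-n^c,n^c]$. See Abboud, Vassilevska Williams and Weimann [2014] and Lincoln, Vassilevska Williams and Williams [2018].

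**Theorem 14.** (i) The problem POLYGON is $\mathcal{NP}$-complete. So is the variant in which the length of the polygon is part of the input.

(ii) Assume the minimum-weight clique hypothesis, and fix an odd $k\ge5$ and $\delta>0$. No algorithm decides whether a point of $Q^n$ violates a $k$-gon inequality in time $n^{k-\delta}\beta^{O(1)}$, where $\beta$ is the largest bit length of a coordinate.

**Proof.** (i) A violated cycle is a certificate. For hardness we reduce from CLIQUE. By adding universal nodes, we may assume that the clique size $k$ is odd and at least 5. Let each $U_i$ be a copy of the node set of the graph. Give weight 0 to pairs that represent edges and $-1$ to all other pairs. Then add 1 to all weights between $U_0$ and $U_1$. A transversal has positive weight exactly when it represents a $k$-clique. Lemma 13 gives both assertions.

(ii) We may assume $\delta<1$. Given a weighted graph, again take $k$ copies of its node set. Negate the edge weights, and give all other pairs a prohibitive negative weight of polynomial size. Adding a constant to the weights between $U_0$ and $U_1$ tests whether some $k$-clique has weight below that constant.

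Binary search finds the minimum weight with $O(\log n)$ instances of TRANSVERSAL. Repeatedly halving the sets $U_i$ finds a minimum clique with $O(\log n)$ more. The points of Lemma 13 have $\beta=O(\log n)$. The assumed algorithm would thus find a minimum-weight $k$-clique in time $O(n^{k-\delta/2})$, for every $c$. ∎

**Remark 1.** Under the hypothesis, Theorem 14(ii) shows that the exhaustive searches of Gurgel and Wakabayashi have the best possible exponents. For fixed $k\ge9$, it also shows that the exponent of exact separation exceeds that of the size of $S_7$, which enforces all polygons at once.

**Remark 2.** We have not decided whether the largest degree of a polygon inequality is 6 or 7. By Lemma 3 and Theorem 4, this number is the exact exponent of $\rho_n$ for the whole family. Likewise, the exponent for the heptagons alone is their degree, which we have only shown to be 5, 6 or 7.

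## References

[1] A. Abboud, V. Vassilevska Williams and O. Weimann. *Consequences of faster alignment of sequences.* Proceedings of ICALP, 2014.

[2] G. Braun, S. Fiorini, S. Pokutta and D. Steurer. *Approximation limits of linear programs (beyond hierarchies).* Math. Oper. Res. 40, 2015.

[3] S.O. Chan, J.R. Lee, P. Raghavendra and D. Steurer. *Approximate constraint satisfaction requires large LP relaxations.* J. ACM 63, 2016.

[4] J.-P. Doignon and S. Fiorini. *Facets of the weak order polytope derived from the induced partition projection.* SIAM J. Discrete Math. 15, 112–121, 2002.

[5] A.R. Escobedo and R. Yasmin. *Derivations of large classes of facet defining inequalities of the weak order polytope using ranking structures.* arXiv:2008.03799, 2020.

[6] S. Fiorini and P.C. Fishburn. *Weak order polytopes.* Discrete Math. 275, 111–127, 2004.

[7] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary and R. de Wolf. *Exponential lower bounds for polytopes in combinatorial optimization.* J. ACM 62, 2015.

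[8] M. Grötschel and Y. Wakabayashi. *Facets of the clique partitioning polytope.* Math. Programming 47, 367–387, 1990.

[9] M.A.M.C. Gurgel and Y. Wakabayashi. *The complete pre-order polytope: facets and separation problem.* Manuscript, Universidade de São Paulo, 1996.

[10] V. Kaibel and S. Weltge. *A short proof that the extension complexity of the correlation polytope grows exponentially.* Discrete Comput. Geom. 53, 2015.

[11] P.K. Kothari, R. Meka and P. Raghavendra. *Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs.* Proceedings of STOC, 2017.

[12] J.R. Lee, P. Raghavendra and D. Steurer. *Lower bounds on the size of semidefinite programming relaxations.* Proceedings of STOC, 2015.

[13] A. Lincoln, V. Vassilevska Williams and R. Williams. *Tight hardness for shortest cycles and paths in sparse graphs.* Proceedings of SODA, 2018.

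[14] R. Müller and A.S. Schulz. *Transitive packing: a unifying concept in combinatorial optimization.* SIAM J. Optim. 13, 2002.

[15] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[16] N. Pelleriti and S. Pokutta. *A near-cubic lower bound on the extension complexity of the spanning tree polytope.* arXiv:2612.14834, 2026.

[17] H.D. Sherali and W.P. Adams. *A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems.* SIAM J. Discrete Math. 3, 411–430, 1990.

[18] M. Yannakakis. *Expressing combinatorial optimization problems by linear programs.* J. Comput. System Sci. 43, 441–466, 1991.
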